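# Finite Controllers Are Typically Optimal in Contracting Markovian Decision Processes below a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

When a decision process has a continuum of states, an optimal rule may need to know the state with unlimited precision. A device with finitely many memory positions is therefore usually regarded as an approximation. This paper asks when such a device is exactly optimal.

Consider a furnace whose temperature moves, in each period, a fixed fraction of the way toward a level determined by the chosen setting and by a random load. The temperature depends on the whole past. One would like to know whether a bounded record of recent settings and loads is enough to run the furnace at minimal cost.

We treat compact state spaces and finitely many actions. Each action has finitely many observed outcomes, with positive probabilities that are Lipschitz in the state, and each outcome moves the state by a contraction. For each action add the contraction ratios of its outcomes, and let $\rho$ be the largest of these sums. If $\rho<1$, then for an open and dense set of Lipschitz costs a finite device attains the minimal long run average cost from every initial state. For each value $\rho\ge1$ there is a process for which this is false.

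The proof starts from the discounted problem. There, when $\rho<1$, almost every cost admits finitely many devices, one of which is optimal from any given initial state. The average cost problem is then turned exactly into a discounted one by a small change in the cost.

## 1. Introduction

Let the state space $X$ be a compact metric space of diameter $D$, with a distinguished state $0$, and let $A$ be a finite set of actions. Each action $a$ has a finite set $\Omega_a$ of outcomes. If $a$ is taken in state $x$, a cost $C(x,a)$ is paid, an outcome $\omega\in\Omega_a$ is observed with probability $p_{a\omega}(x)$, and the state becomes $F_{a\omega}(x)$. A pair $e=(a,\omega)$ is called a *letter*.

Throughout the paper, each $p_e$ is Lipschitz and strictly positive, and
$$d(F_ex,F_ey)\le\theta_e\,d(x,y),\qquad 0\le\theta_e<1 .$$
Fix $\tau\in(0,1)$ with $\theta_e\le\tau$ for all $e$, and put
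$$\rho=\max_{a\in A}\sum_{\omega\in\Omega_a}\theta_{a\omega}.$$
For instance, a linear system $x\mapsto B_ax+b_{a\omega}$ with $k$ disturbance values has $\rho<1$ if $\|B_a\|<1/k$ for all $a$. The dimension and the number of actions play no part. Outcomes that send the process to a fixed state, such as failure or replacement, contribute nothing to $\rho$.

Costs are Lipschitz in $x$, with the norm $\|C\|=\sup|C|+\operatorname{Lip}(C)$. A *policy* $R$ chooses each action, possibly at random, from the initial state and the letters seen so far. These determine all the states visited. With $X_t$ and $a_t$ the state and action at time $t$, the average and $\beta$-discounted costs are
$$\phi(x,R)=\limsup_{n\to\infty}\frac1n\,E\sum_{t<n}C(X_t,a_t),\qquad \psi(x,R,C)=E\sum_{t\ge0}\beta^tC(X_t,a_t).$$
A *finite controller* consists of a finite set of memory positions, an initial position, an action for each position, and a rule giving the next position from the present one and the observed letter. It never looks at the state.

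Write $Pu(x,a)=\sum_\omega p_{a\omega}(x)\,u(F_{a\omega}x)$. In [14], Ross showed that if the relative discounted values are uniformly bounded and equicontinuous, then the equation
$$g+f(x)=\min_a\{C(x,a)+Pf(x,a)\}\tag{1}$$
has a bounded continuous solution, and that its minimizing actions form an average optimal stationary policy. He also reduced the average cost problem to a discounted one when every action may return the process to state $0$. These results do not say how complicated the optimal policy is.

For partially observed processes, Sondik [15] singled out the finitely transient policies, which can be carried out with finite memory. Finite memory is known to be nearly optimal in several settings [5], [10], [16]. Exact optimality for typical costs is known when there is no randomness. Contreras [6] proved that a generic Lipschitz function over an expanding map has its optimal average on a periodic orbit, and versions for almost every function appear in [8] and [9]. Some costs must be excluded even there [4].

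The present paper treats random transitions. A controller must then act correctly after every sequence of outcomes, however unlikely, and closing up a single orbit is no longer enough. We show that the answer depends on the amount of noise. The main result is Theorem 3, on the average cost when $\rho<1$. It rests on Theorem 1, for the discounted cost, and Theorem 5 shows that the bound on $\rho$ cannot be relaxed. Theorem 2 gives an error bound for memory of length $n$, valid for every $\rho$ and almost every discounted cost. We know of no earlier theorem of this kind for random transitions.

## 2. Finite Controllers for the Discounted Cost

Fix $\beta\in(0,1)$. By Blackwell [3], the minimal discounted cost $V$ is the unique bounded solution of $V(x)=\min_a\{C(x,a)+\beta PV(x,a)\}$, and it is the uniform limit of the successive approximations. Define the *gap*
$$\Gamma(x,a)=C(x,a)+\beta PV(x,a)-V(x)\ \ge 0 .$$
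Telescoping gives, for every policy,
$$\psi(x,R,C)-V(x)=E\sum_{t\ge 0}\beta^t\,\Gamma(X_t,a_t).\tag{2}$$
An action is *best* at $x$ if its gap there is zero. A state with two or more best actions is a *tie*.

Let $f_\beta=V-V(0)$. The first lemma is a coupling estimate of a standard kind. It verifies the hypothesis of [14].

**Lemma 1:** There is a constant $M$, depending only on the transition law, such that $\|Pu\|\le M\|u\|$ and $\|f_\beta\|\le M\|C\|$ for all Lipschitz $u$ and $C$ and all $\beta$.

**Proof:** Choose $K$ with $\sum_\omega|p_{a\omega}(x)-p_{a\omega}(y)|\le K\,d(x,y)$, and $q>0$ with $p_e\ge q$. Writing osc for supremum minus infimum, we have
$$\operatorname{Lip}(Pu)\le\tau\operatorname{Lip}(u)+K\operatorname{osc}(u).$$
This gives the first assertion. It also shows that the successive approximations, being uniformly bounded, have bounded Lipschitz constants. Hence $V$ is Lipschitz, and with $H=\operatorname{osc}(V)$,
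$$\operatorname{Lip}(V)\le(\|C\|+KH)/(1-\tau).\tag{3}$$

Let $H_n=\sup\{V(x)-V(y):d(x,y)\le\tau^nD\}$, so that $H_0=H$. At $x$ use an action that is best at $y$. A given outcome of that action has probability at least $q$ at both states, and so
$$H_n\le2\|C\|+qH_{n+1}+(1-q)H .$$
By induction $H-H_n\le2nq^{-n}\|C\|$. By (3), $H_n\le\tau^nD(\|C\|+KH)/(1-\tau)$. Choosing $n$ with $\tau^nDK\le(1-\tau)/2$ bounds $H$ by a multiple of $\|C\|$, and (3) completes the proof. QED.

For a word $w=e_1\cdots e_n$ let $F_w=F_{e_n}\circ\cdots\circ F_{e_1}$. For nonnegative weights $\lambda=(\lambda_e)$ let
$$\lambda_w=\lambda_{e_1}\cdots\lambda_{e_n},\qquad \rho(\lambda)=\max_a\sum_{\omega}\lambda_{a\omega}.$$
Weights are multiplied letter by letter. Thus $\rho=\rho(\theta)$, and $F_w(X)$ has diameter at most $D\theta_w$.

A starting state and a word determine a *path*. The path is *optimal* if each of its actions is best at the state where it is taken. Let $W_n$ be the set of words of length $n$ that label some optimal path. Optimal paths can always be prolonged, and their segments are optimal. A word $w\in W_n$ is *ambiguous* if $we$ and $we'$ both lie in $W_{n+1}$ for two letters $e,e'$ with different actions. The cost is *locked* if, for some $N$, no word of $W_N$ is ambiguous.

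As in [8], "almost every cost" refers to a random series. Let $C_0$ be any Lipschitz cost. Let $c_1,c_2,\dots$ be any Lipschitz costs with $\sum\|c_i\|<\infty$ whose linear span is uniformly dense in the continuous functions on $X\times A$. Put
$$C=C_0+\sum_i\xi_ic_i,\tag{4}$$
where the $\xi_i$ are independent and uniform on $[-1,1]$. In Lemmas 2 to 5 the cost is given by (4). By Lemma 1, $V$ and $\Gamma$ have a Lipschitz constant $L$ that does not depend on $\xi$.

Call a word $w$ *doubtful* if two different actions satisfy $\Gamma(F_w0,a)\le LD\theta_w$. This is the case whenever two different actions are each best somewhere in $F_w(X)$. In particular, ambiguous words are doubtful. Since $\Gamma$ is continuous and $A$ is finite, we have:

(∗) If $w_j$ are doubtful words whose lengths tend to infinity, $x_j\in F_{w_j}(X)$, and $x_j\to x$, then $x$ is a tie.

The next lemma is in the spirit of [2]. The last part of its proof adapts the usual argument for the singular sets of convex functions [1].

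**Lemma 2:** Let $k\ge1$ be an integer, and let $Z\subset X$ be compact with $k$-dimensional Hausdorff measure zero. With probability one, there is no $x\in Z$ from which $k$ distinct ties can be reached by optimal paths. Paths of length zero are allowed.

**Proof:** Suppose distinct ties $y_1,\dots,y_k$ can be reached from $x\in Z$. Let $n_j\ge2$ be the number of best actions at $y_j$, and let $b_j$ be one of them. Let $R_0$ choose uniformly among the best actions at every state. Let $R_j$ do the same, except that it always takes $b_j$ at $y_j$. All these policies are optimal by (2). Define their occupation measures from $x$ by $\int c\,d\mu_j=\psi(x,R_j,c)$.

The linear functional
$$T_j(\mu)=\mu\{(y_j,b_j)\}-\mu(\{y_j\}\times A)/n_j$$
vanishes at $\mu_i$ for every $i\ne j$, including $i=0$. It is positive at $\mu_j$, because a shortest optimal path from $x$ to $y_j$ has positive probability under $R_j$. So the measures $\mu_j-\mu_0$, $1\le j\le k$, are linearly independent. Since the $c_i$ have dense span, there is a set $I$ of $k$ indices for which the $k+1$ points
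$$z_j=\Big(\int c_i\,d\mu_j\Big)_{i\in I}$$
are affinely independent in $\mathbb R^I$. Their convex hull contains a closed ball with rational center $v$ and rational radius $\gamma>0$.

Let $G(x,s)$ be the value of $V(x)$ when the coefficients indexed by $I$ equal $s$ and the others are unchanged. At the actual value $s=(\xi_i)_{i\in I}$, the optimality of $R_j$ gives $G(x,s')\le G(x,s)+z_j\cdot(s'-s)$ for all $s'$. The same inequality holds with any point of the ball in place of $z_j$. Therefore
$$G(x,s')\le G(x,s)+v\cdot(s'-s)-\gamma|s'-s|\quad\text{for all }s'\in[-1,1]^I.\tag{5}$$

There are countably many triples $(I,v,\gamma)$. It suffices to show, for each of them, that the set of $\xi$ for which (5) holds at some $x\in Z$ is null. This set is compact in the product topology, hence measurable. Fix the coefficients outside $I$. If $(x,s)$ and $(x',s')$ both satisfy (5), adding the two inequalities gives
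$$2\gamma|s-s'|\le[G(x,s)-G(x',s)]+[G(x',s')-G(x,s')]\le2L\,d(x,x').$$
So the possible values of $s$ form a Lipschitz image of a subset of $Z$, and have Lebesgue measure zero in $\mathbb R^I$. Fubini's theorem finishes the proof. QED.

We use Lemma 2 twice. Call a state *periodic* if it is fixed by $F_w$ for some nonempty word $w$. There are countably many periodic states, and we apply the lemma to each of them with $k=1$. Next let
$$X_\infty=\bigcap_n\bigcup_{|w|=n}F_w(X),$$
a decreasing intersection of compact sets. Fix $k$ with $\tau^k\sum_a|\Omega_a|<1$. The covers by the sets $F_w(X)$ show that $X_\infty$ has $k$-dimensional measure zero. A state visited twice by one path is periodic. Hence, with probability one:

(a) No periodic state is a tie.

(b) Every optimal path starting in $X_\infty$ is at a tie at fewer than $k$ times.

The next lemma says that the choice of actions adds nothing to the exponential growth of $W_n$. It plays the part that zero entropy [12] plays in [6].

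**Lemma 3:** If (b) holds, then for all weights $\lambda$ and all $r>\rho(\lambda)$,
$$\sum_{w\in W_n}\lambda_w=o(r^n).$$

**Proof:** Choose $\ell$ with $\rho(\lambda)|A|^{k/\ell}<r$. We claim that there is an $N$ such that, in every word $e_1\cdots e_{N+\ell}$ of $W_{N+\ell}$, fewer than $k$ of the blocks $e_{j+1}\cdots e_{j+N}$, $0\le j<\ell$, are ambiguous.

If not, take for each $N$ an optimal path that violates the claim, and let $y^N_j$ be its state after $N+j$ letters. Along a subsequence, the last $\ell$ letters are the same, the same $k$ values of $j$ give ambiguous blocks, and $y^N_j\to y_j$ for each $j$. Then $y_0\in X_\infty$, and the limiting path is optimal. By (∗) it is at a tie at $k$ times. This contradicts (b) and proves the claim.

For $w\in W_n$ with $n\ge N$, let $b(w)$ be the number of $j$ with $0\le j<n-N$ for which $e_{j+1}\cdots e_{j+N}$ is ambiguous. Divide these $j$ into groups of $\ell$, prolonging the path to complete the last group. The claim gives $b(w)\le k(n/\ell+1)$. Put
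$$s_n=\sum_{w\in W_n}\lambda_w|A|^{-b(w)} .$$
If the last $N$ letters of $w$ are not ambiguous, all extensions of $w$ in $W_{n+1}$ use one action. If they are ambiguous, the extensions use at most $|A|$ actions and $b$ increases by one. Hence $s_{n+1}\le\rho(\lambda)s_n$, and
$$\sum_{w\in W_n}\lambda_w\le s_N\,\rho(\lambda)^{n-N}|A|^{k(n/\ell+1)}=o(r^n).$$
QED.

For a given initial state, a deterministic policy is a map from words to actions. These maps form a compact metrizable space in the product topology, and $\psi(x,R,c)$ is jointly continuous in $(x,R)$ for each continuous $c$. Say that $R$ is *$\delta$-optimal from $x$* if $\psi(x,R,C)\le V(x)+\delta$. The following is a continuous form of the isolation lemma of [13].

**Lemma 4:** Fix $x$, $i$, $\eta>0$ and $\delta\ge0$, and let $B=\|c_i\|/(1-\beta)$. The probability that there are deterministic policies $R,R'$, both $\delta$-optimal from $x$, with
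$$\psi(x,R,c_i)-\psi(x,R',c_i)\ge\eta$$
is at most $8B\delta/\eta^2$.

**Proof:** The event is closed, by compactness of the space of policies. It increases with $\delta$, so we may take $\delta>0$. Fix the other coefficients, and let $G(s)$ be $V(x)$ when $\xi_i=s\in\mathbb R$. Then $G$ is concave with Lipschitz constant $B$. Put $h=4\delta/\eta$ and
$$Q(s)=2G(s)-G(s+h)-G(s-h)\ge0 .$$
If the event occurs at $s$, use $R'$ at $s+h$ and $R$ at $s-h$. This gives $Q(s)\ge h\eta-2\delta=2\delta$.

On the other hand $Q(s)=J(s)-J(s+h)$, where $J(s)=G(s)-G(s-h)$ and $|J|\le Bh$. Hence $\frac12\int_{-1}^1Q\le Bh^2$. By Markov's inequality the probability is at most $Bh^2/(2\delta)=8B\delta/\eta^2$. QED.

If $W$ is a set of words of length $m$, let $W[n]$ be the set of words of length $n$ whose first $\lfloor n/m\rfloor$ successive disjoint blocks of $m$ letters all lie in $W$. Note that $W_n\subset W_m[n]$.

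**Lemma 5:** Fix weights $\lambda$. With probability one, for every $r>\rho(\lambda\theta)$ there is an $m$ such that
$$\sum_{w\in W_m[n],\ w\text{ doubtful}}\lambda_w=O(r^n).$$

**Proof:** It is enough to consider rational $r$. Let $E(w,j)$ be the event that there are deterministic policies $R,R'$, both $LD\theta_w$-optimal from $F_w0$, such that
$$|\psi(F_w0,R,c_i)-\psi(F_w0,R',c_i)|\ge1/j\quad\text{for some }i\le j .$$
By Lemma 4 its probability is at most $K_j\theta_w$, where $K_j$ does not depend on $w$.

Let $W$ be a fixed, nonrandom set of words of length $m$ with
$$\sum_{w\in W}\lambda_w\theta_w<r^m.\tag{6}$$
Then $\sum_nr^{-n}\sum_{w\in W[n]}\lambda_w\theta_w<\infty$. Taking expectations shows that, with probability one,
$$\sum_nr^{-n}\sum_{w\in W[n]}\lambda_w\mathbf 1_{E(w,j)}<\infty.\tag{7}$$
There are countably many triples $(W,r,j)$. So we may fix $\xi$ for which (a) and (b) hold, and for which (7) holds whenever (6) does. By Lemma 3, the set $W=W_m$ belonging to this $\xi$ satisfies (6) for large $m$. It remains to find one $j$ such that $E(w,j)$ occurs for all sufficiently long doubtful words $w$.

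Suppose there is none. Then for each $j$ there is a doubtful word $w_j$ of length at least $j$ for which $E(w_j,j)$ fails. Put $x_j=F_{w_j}0$. Let $R_j$ and $R_j'$ begin at $x_j$ with two different actions of gap at most $LD\theta_{w_j}$, and take best actions afterwards. By (2) both are $LD\theta_{w_j}$-optimal, so
$$|\psi(x_j,R_j,c_i)-\psi(x_j,R'_j,c_i)|<1/j\qquad(i\le j).$$
Pass to a subsequence along which $x_j\to x$, $R_j\to R$ and $R_j'\to R'$. Then $\psi(x,R,c_i)=\psi(x,R',c_i)$ for all $i$. Hence $R$ and $R'$ have the same occupation measure from $x$.

However, they begin with different actions $a$ and $a'$. By (∗), $x$ is a tie, so by (a) the process never returns to $x$. The pair $(x,a)$ therefore has mass $1$ under $R$ and mass $0$ under $R'$, a contradiction. QED.

**Theorem 1:** Let $\rho<1$ and fix $\beta\in(0,1)$.

(i) The cost (4) is locked with probability one. The locked costs are open and dense among the Lipschitz costs.

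(ii) If $C$ is locked, there are an integer $N$, a map $\kappa$ from words of length $N$ to $A$, and finitely many finite controllers with the following property. For every Lipschitz cost uniformly close enough to $C$ and every initial state, each $\beta$-optimal policy takes the action $\kappa(\text{last }N\text{ letters})$ at all times $t\ge N$, and one of the controllers is $\beta$-optimal.

**Proof:** Apply Lemma 5 with $\lambda\equiv1$ and $\rho<r<1$. The number of ambiguous words in $W_n$ is $O(r^n)$, so it is zero for large $n$. Thus (4) is locked with probability one. Since $C_0$ is arbitrary and the $c_i$ may be scaled down, the locked costs are dense.

Let $C$ be locked, with no ambiguous word in $W_N$. For $w\in W_N$ let $\kappa(w)$ be the only action that follows $w$ in $W_{N+1}$, and define $\kappa$ arbitrarily elsewhere. A word of length $N+1$ lies outside $W_{N+1}$ exactly when the sum of the gaps along its path has a positive minimum over all starting states. The gap depends continuously on the cost in the uniform norm. So for every cost uniformly close to $C$, the set $W_{N+1}$ is contained in that of $C$. Such a cost is locked, which proves openness, and by (2) its optimal policies obey $\kappa$.

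Finally, take all deterministic policies that are arbitrary during the first $N$ steps and obey $\kappa$ afterwards. There are finitely many, and each is a finite controller. QED.

**Remark:** If $X\subset\mathbb R^d$, the $c_i$ may be polynomials in $x$. More generally, the proof shows that the locked costs are open and dense in every Banach space of costs that embeds continuously in the Lipschitz costs and is uniformly dense in the continuous ones.

Lemma 5 also gives information when $\rho\ge1$. Let $R^{(n)}$ take a best action at times $t<n$. At times $t\ge n$, let it take an action that is best at $F_w0$, where $w$ consists of the last $n$ letters. Ties are broken by a fixed ordering of $A$. For each initial state this is a finite controller. Put $\bar p_e=\max_xp_e(x)$.

**Theorem 2:** Let $\rho$ be arbitrary, fix $\beta$, and let the cost be given by (4). With probability one, for every
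$$r>\max_a\sum_\omega\bar p_{a\omega}\theta_{a\omega}^2\tag{8}$$
we have $\psi(x,R^{(n)},C)-V(x)=O(r^n)$, uniformly in $x$.

**Proof:** Let $t\ge n$ and let $w$ be the last $n$ letters. Since $X_t\in F_w(X)$, we have
$$\Gamma(X_t,a_t)\le LD\theta_w\le LD\tau^n.$$
If this gap is positive, then another action is best at $X_t$, and so $w$ is doubtful.

Take $m$ from Lemma 5 with $\lambda=\bar p\theta$. Along the words of length $m$ outside $W_m$, the sum of the gaps is bounded away from zero. Hence, for large $n$, every block of $m$ letters produced by $R^{(n)}$ lies in $W_m$, and so $w\in W_m[n]$. The probability that the last $n$ letters form a given word $w$ is at most $\bar p_w$. Therefore
$$E\,\Gamma(X_t,a_t)\le LD\sum_{w\in W_m[n],\ w\text{ doubtful}}\bar p_w\theta_w=O(r^n),\tag{9}$$
uniformly in $x$ and $t$. Now use (2). QED.

If the probabilities do not depend on the state, (8) allows every $r>\tau^2$. The Lipschitz estimate alone gives an error of order $\tau^n$.

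## 3. Passage from the Discounted Cost to the Average Cost

The gap of Section 2 can be written
$$\Gamma=C+\beta Pf_\beta-f_\beta-(1-\beta)V(0).\tag{10}$$
Suppose $\beta_n\to1$ and $C^n\to C$ in norm. We argue as in Theorem 3 of [14]. By Lemma 1 and Ascoli's theorem there is a subsequence along which the functions $f_{\beta_n}$ converge uniformly to a Lipschitz function $f$, and the numbers $(1-\beta_n)V(0)$ converge to some $g$. The gaps then converge uniformly to $C+Pf-f-g$, so $(g,f)$ solves (1). In particular, (1) has a Lipschitz solution for every Lipschitz cost.

We call $\Gamma=C+Pf-f-g$ the gap of the solution $(g,f)$. For every policy,
$$E\sum_{t<n}C(X_t,a_t)=ng+f(x)-Ef(X_n)+E\sum_{t<n}\Gamma(X_t,a_t).\tag{11}$$
As in Theorem 1 of [14], it follows that $g=g(C)$ is the minimal average cost from every state.

Say that a policy has *bounded loss* if its expected $n$-stage cost exceeds the least possible one by at most a constant independent of $n$ and of the initial state. Such a policy is average optimal from every state.

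**Lemma 6:** Let $(g,f)$ be a Lipschitz solution of (1). Suppose a finite controller takes only actions of gap zero when the process starts from some state $y_0$. Then the controller has bounded loss.

**Proof:** Start the process from any state, and let $y_t$ be obtained from $y_0$ by applying the letters that actually occur. These letters also have positive probability from $y_0$, so $\Gamma(y_t,a_t)=0$. Since $d(X_t,y_t)\le\tau^tD$,
$$\sum_t\Gamma(X_t,a_t)\le\operatorname{Lip}(\Gamma)\,D/(1-\tau).$$
The result follows from (11), because $f$ is bounded and $\Gamma\ge0$. QED.

A probability measure $\nu$ on $X\times A$ is an *invariant law* if $\int Pu\,d\nu=\int u\,d\nu$ for all continuous $u$ on $X$. Integrating the gap shows that $\int C\,d\nu\ge g(C)$. We call $\nu$ *optimal* if equality holds. A set $S$ is *invariant under* a map $\sigma:S\to A$ if $F_{\sigma(x)\omega}(x)\in S$ for all $x\in S$ and $\omega\in\Omega_{\sigma(x)}$.

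**Theorem 3:** Let $\rho<1$. Every nonempty open set of Lipschitz costs contains a nonempty open set $U$ with the following properties.

(i) One finite controller has bounded loss, and so is average optimal from every initial state, for all $C\in U$.

(ii) There are a number $\beta_0<1$, a nonempty compact set $S$, and a locally constant map $\sigma:S\to A$ under which $S$ is invariant, such that $\sigma(x)$ is the only best action at $x$ for all $x\in S$, $C\in U$ and $\beta\in[\beta_0,1)$.

(iii) Each $C\in U$ has exactly one optimal invariant law. This law is the same for all $C\in U$, so $g$ is linear on $U$.

In particular, an average optimal finite controller exists for an open and dense set of Lipschitz costs.

**Proof:** Let $C_0$ be a Lipschitz cost and let $0<\varepsilon<1$. We find $U$ as a neighborhood of a cost within $(3+D)\varepsilon$ of $C_0$. This suffices, since $U$ may be shrunk.

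*Step 1: an exact reduction.* Choose $\beta$ with $(1-\beta)M^2(\|C_0\|+1)<\varepsilon$. By Theorem 1 there is a cost $C_1$, locked for this $\beta$, with $\|C_1-C_0\|<\varepsilon$. Let $V$, $f=f_\beta$, $\Gamma$, $N$ and $\kappa$ belong to $C_1$. Put $g=(1-\beta)V(0)$ and
$$C_2=C_1-(1-\beta)Pf .$$
By Lemma 1, $\|C_2-C_1\|<\varepsilon$. By (10), $\Gamma=C_2+Pf-f-g$. Thus $(g,f)$ solves (1) for $C_2$, with the same gap as the discounted problem for $C_1$.

*Step 2: the set $S$.* Let $Y$ be the set of end points of the optimal paths of length $N$. It is nonempty and compact. It contains no tie, because a tie would make a word of $W_N$ ambiguous. Let $\sigma(x)$ be the best action at $x\in Y$. The sets on which $\sigma$ takes its different values are closed and disjoint, so $\sigma$ is locally constant. Also $Y$ is invariant under $\sigma$.

By Zorn's lemma, $Y$ contains a minimal nonempty compact set $S$ invariant under $\sigma$. Put
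$$C_3(x,a)=C_2(x,a)+\varepsilon\,d(x,S).$$
Then $\|C_3-C_0\|<(3+D)\varepsilon$.

*Step 3: the solutions of (1) for $C_3$.* Let $(g',f')$ be any continuous solution. We show that $\sigma(x)$ is its only minimizing action at each $x\in S$. With $u=f'-f$, equation (1) becomes
$$g'-g+u(x)=\min_a\{\Gamma(x,a)+\varepsilon\,d(x,S)+Pu(x,a)\}.\tag{12}$$
At a point where $u$ is least, this gives $g'\ge g$. At a point where the restriction of $u$ to $S$ is greatest, the action $\sigma(x)$ gives $g'\le g$. So $g'=g$.

Now let $x$ minimize $u$, and let $a$ attain the minimum in (12). Then $x\in S$, $\Gamma(x,a)=0$ and $Pu(x,a)=\min u$. Hence $a=\sigma(x)$, and every $F_{a\omega}(x)$ also minimizes $u$. The minimizers of $u$ therefore form a nonempty compact invariant subset of $S$. By minimality this subset is all of $S$.

Consequently, for $x\in S$, the expression in braces in (12) equals $\min u$ when $a=\sigma(x)$. For any other action it is at least $\Gamma(x,a)+\min u>\min u$.

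*Step 4: proof of (ii).* Suppose (ii) fails for every neighborhood $U$ of $C_3$ and every $\beta_0$. Then there are $C^n\to C_3$, $\beta_n\to1$ and $x_n\in S$ such that some action other than $\sigma(x_n)$ is best at $x_n$ for $(C^n,\beta_n)$. Along a subsequence this action is a fixed $a$, $x_n\to x\in S$, $\sigma(x_n)=\sigma(x)$, and the gaps converge uniformly to the gap of a solution of (1) for $C_3$. That gap vanishes at $(x,a)$, contrary to Step 3.

*Step 5: proof of (i).* Fix $y_0\in S$. Let $y_t$ be obtained from $y_0$ by applying the observed letters, and take $a_t=\sigma(y_t)$. The path $(y_t)$ is optimal for $C_1$, so $a_t=\kappa(\text{last }N\text{ letters})$ for $t\ge N$. This policy is therefore a finite controller.

Let $C\in U$. Letting $\beta\to1$ in (ii) yields a Lipschitz solution of (1) for $C$ whose gap vanishes at $(x,\sigma(x))$ for all $x\in S$. Lemma 6 now gives (i).

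*Step 6: proof of (iii).* Let $\nu^*$ be a weak limit point of the time averages of the laws of $(X_t,a_t)$ under this controller, started from $y_0$. It is an invariant law, and by (i), $\int C\,d\nu^*=g(C)$ for all $C\in U$.

Suppose $\nu$ is optimal for some $C\in U$. The linear functional $C'\mapsto\int C'\,d(\nu-\nu^*)$ is nonnegative on the open set $U$ and zero at $C$. So it vanishes identically, and $\nu=\nu^*$. QED.

**Remark:** For deterministic systems the identity in Step 1 appears in [11], where it is used to pass from the average problem to the discounted one. Here it is used in the other direction. Penalizing the distance from an invariant set to gain stability is familiar from [6] and [7].

Under the condition used for the reduction in [14], the conclusion holds for almost every cost. In our notation the condition takes the following form.

**Assumption (I):** Each action $a$ has an outcome $\omega(a)$ such that $F_{a\omega(a)}$ is the constant map with value $0$.

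**Theorem 4:** Suppose Assumption (I) holds and the cost is given by (4). With probability one:

(i) If $\rho<1$, some finite controller has bounded loss.

(ii) For any $\rho$, there are policies whose actions from time $n$ on depend only on the last $n$ letters, and whose average cost is $g(C)+O(r^n)$ for every $r$ satisfying (8).

**Proof:** We use Ross's transformation. Choose $0<\alpha<\min_{e,x}p_e(x)$. Put $p'_e=(p_e-\alpha)/(1-\alpha)$ for $e=(a,\omega(a))$, and $p'_e=p_e/(1-\alpha)$ for the other letters. The new process satisfies our standing assumptions with the same maps, and
$$(1-\alpha)P'u=Pu-\alpha u(0).$$
Let $V'$ be its minimal cost for the discount factor $1-\alpha$. Then $(\alpha V'(0),V')$ solves (1) for the original process, and the two problems have the same gap.

If $\rho<1$, Theorem 1 provides a finite controller that takes only actions of gap zero from state $0$. Lemma 6 gives (i).

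For (ii), form $R^{(n)}$ from this gap and run it in the original process. Apply Lemma 5 to the new process with the weights $\lambda=\bar p\theta$ of the original one. The proof of (9) is unchanged, and (11) gives the result. QED.

## 4. Sharpness of the Threshold

**Theorem 5:** For every number $\rho\ge1$ there are a process on $[0,1]$ with this value of $\rho$, satisfying the standing assumptions and Assumption (I), and a nonempty open set $U$ of Lipschitz costs, with the following property. Fix an initial state, and fix either the average criterion or a discount factor. Then the costs in $U$ for which some finite controller is optimal lie in a countable union of closed hyperplanes.

Such a union has empty interior, and the cost (4) lies in it with probability zero. So Theorems 1, 3 and 4(i) fail for this process.

**Proof:** Choose an integer $n>\rho$ and put $\theta=\rho/n$. There are two actions, $1$ and $2$, with the same transition law. The outcomes $0,1,\dots,n$ are equally likely, and
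$$F_0(x)=0,\qquad F_\omega(x)=\theta x+(1-\theta)\frac{\omega-1}{n-1}\quad(1\le\omega\le n).$$
Since $n\theta\ge1$, the images of these maps cover $[0,1]$. So do the images of their compositions of any given length. Hence, for every interval $J$ of positive length, some finite sequence of outcomes maps all of $[0,1]$ into $J$. It follows that $\Pr(X_t\in J)$ is bounded away from zero for all large $t$.

Write $\Delta(x)=C(x,1)-C(x,2)$, and let $U$ be the set of costs with $\|\Delta-(x-\frac12)\|<\frac12$. For $C\in U$ the function $\Delta$ is strictly increasing and has one zero $z(C)\in(0,1)$. The actions do not affect the state, so under either criterion
$$\Gamma(x,1)=\max(\Delta(x),0),\qquad\Gamma(x,2)=\max(-\Delta(x),0).$$

Suppose one controller is optimal for two costs $C,C'\in U$ with $z(C)<z(C')$, and let $\Gamma,\Gamma'$ be their gaps. Take a closed interval $J$ of positive length strictly between the two zeros. On $J$ the sum $\Gamma+\Gamma'$ is bounded away from zero for both actions. Hence $E(\Gamma+\Gamma')(X_t,a_t)$ is bounded away from zero for large $t$. By (2) or (11), the controller cannot be optimal for both costs.

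Thus, within $U$, each finite controller is optimal only on a hyperplane $\{C:C(z,1)=C(z,2)\}$. There are countably many finite controllers. The union of their hyperplanes has empty interior by Baire's theorem. Each hyperplane has probability zero under (4), because some $c_i$ has $c_i(z,1)\ne c_i(z,2)$. QED.

## 5. Concluding Remarks

If each action has a single outcome, then $\rho<1$ automatically and a finite controller produces an eventually periodic sequence of actions. Take $X=A^{\mathbb N}$ and let $F_a$ prefix the symbol $a$. Theorem 3 then reduces to the theorem of [6] for the full shift. That theorem was not used above.

The standing assumptions also hold for the posterior distributions of a finite partially observed process with strictly positive transition and observation probabilities. One uses Hilbert's projective metric on a suitable compact subset of the open simplex. Our theorems then apply to typical Lipschitz functions of the posterior. They say nothing about the smaller class of costs linear in the posterior, because (4) requires perturbations with dense span.

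Theorem 5 shows that the constant $1$ is best possible. It does not assert that every process with $\rho\ge1$ behaves badly. We have given no bound on the size of the optimal controller. We have also not decided whether Theorem 4(i) holds without Assumption (I); in that case we prove only the open and dense statement of Theorem 3.

## References

[1] G. Alberti, L. Ambrosio and P. Cannarsa, On the singularities of convex functions, *Manuscripta Math.* 76 (1992), 421–435.

[2] P. Bernard and G. Contreras, A generic property of families of Lagrangian systems, *Ann. of Math.* 167 (2008), 1099–1108.

[3] D. Blackwell, Discounted dynamic programming, *Ann. Math. Statist.* 36 (1965), 226–235.

[4] T. Bousch, Le poisson n'a pas d'arêtes, *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000), 489–508.

[5] K. Chatterjee, R. Saona and B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, *Math. Oper. Res.* 47 (2022), 100–119.

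[6] G. Contreras, Ground states are generically a periodic orbit, *Invent. Math.* 205 (2016), 383–412.

[7] G. Contreras, A. O. Lopes and Ph. Thieullen, Lyapunov minimizing measures for expanding maps of the circle, *Ergodic Theory Dynam. Systems* 21 (2001), 1379–1409.

[8] R. Gao, W. Shen and R. Zhang, Typicality of periodic optimization over an expanding circle map, arXiv:2501.10949.

[9] Z. Hao, I. Koval and Z. Li, Prevalence of the periodicity of maximizing measures, arXiv:2611.34744.

[10] A. D. Kara and S. Yüksel, Partially observed optimal stochastic control: regularity, optimality, approximations, and learning, arXiv:2412.06735.

[11] A. O. Lopes and E. R. Oliveira, On the thin boundary of the fat attractor, arXiv:1402.7313.

[12] I. D. Morris, Maximizing measures of generic Hölder functions have zero entropy, *Nonlinearity* 21 (2008), 993–1000.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* 7 (1987), 105–113.

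[14] S. M. Ross, *Arbitrary State Markovian Decision Processes*, Technical Report No. 105, Department of Statistics, Stanford University, 1968.

[15] E. J. Sondik, The optimal control of partially observable Markov processes over the infinite horizon: discounted costs, *Oper. Res.* 26 (1978), 282–304.

[16] H. Yu and D. P. Bertsekas, On near optimality of the set of finite-state controllers for average cost POMDP, *Math. Oper. Res.* 33 (2008), 1–11.
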